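# Redirecting gifts can stabilize full cooperation under private assessment in others-only public goods games with three or more players

Claude

*Autonomous unpublished manuscript*

**Abstract**

Introduction: Models of indirect reciprocity usually deter freeloaders by refusing them help. Refusal wastes benefits, and under private assessment it is easily mistaken for freeloading. In a group of three or more, a donor can instead give to somebody else.

Methods: We study an infinite population that plays others-only public goods games in random groups of size $N$. A gift costs $c$, confers $b$, and fails with probability $0<e\le 1/2$. Each donor privately perceives how many of a co-player's last $K$ acts were helpful, with independent errors at rate $0<\varepsilon<1/2$. With probability $\eta$ she also learns whether his choice of recipient $K$ rounds earlier coincided with another donor's. Strategies may use this information and the player's own history in any way.

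Results: We derive an explicit threshold $\theta$ for the ratio $c/[(1-e)b]$. Below it, for $N\ge3$, always giving to the best-looking co-players is strictly evolutionarily stable against all strategies, provided that the game is long enough and that $\eta>0$ and the complexity cost are small enough. Above $\theta+(N-1)\eta$, no population in which everybody always gives is an equilibrium. The threshold is zero for pairs, increases with $N$, and tends to one with $K$ for every $N\ge3$. If errors are instead public and known to the person assessed, the corresponding threshold stays bounded away from one, whatever the norm, memory or group size.

Discussion: When gifts can be redirected, larger groups and private assessment can both favor cooperation. Accidental failures do the work of an evolutionary shield, so that no deliberate defectors are needed.

# 1 Introduction

Indirect reciprocity explains help among strangers by its effect on the helper's reputation. Its simplest form, image scoring, tells donors to help those who have helped (Nowak and Sigmund, 1998). The rule has a well-known weakness: a donor who refuses a freeloader damages her own score (Leimar and Hammerstein, 2001). Norms that excuse justified refusals remove this weakness when reputations are public (Ohtsuki and Iwasa, 2006). When assessment is private and noisy, however, observers disagree about which refusals are justified (Uchida, 2010; Hilbe et al., 2018).

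The standard positive results for private assessment come with qualifications. Generous Scoring is a Nash equilibrium, but every other strategy is neutral against it (Schmid et al., 2021). Simple Standing can be evolutionarily stable, but only in a bounded range of benefit-to-cost ratios, which is about $1<b/c<2$ for rare errors (Fujimoto and Ohtsuki, 2023; Murase and Hilbe, 2024). In both cases, errors lead to refusals.

Group interactions are usually regarded as a further obstacle (Suzuki and Akiyama, 2005; see Wei et al., 2026, for a recent multiplayer model). Sasaki et al. (2025) studied an others-only public goods game (PGG) in which a donor may share a fixed benefit among selected co-players. Their reciprocators coexist with defectors, who shield them from unconditional cooperators (see also Sasaki and Uchida, 2026). The result requires $b/c>2$ and error-free public assessment, and the frequency of reciprocators tends to zero as groups grow. The authors left private assessment open. They also suggested that new action rules may achieve more than increasingly elaborate assessment rules.

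We follow that suggestion, using a feature of their game that is absent in pairs. For $N\ge3$, *whether to give* and *to whom to give* are separate decisions. A donor can sanction one co-player by favoring another, without losing any benefit or appearing to defect.

Several of the ideas involved have precedents. Roberts (2015) showed by simulation that choice among recipients supports image scoring. In economics, tournaments create incentives from a fixed prize, even when performance is judged subjectively (Lazear and Rosen, 1981; Malcomson, 1984). Rewards for agreement between evaluators can elicit private observations (Miller et al., 2005). Hiding evaluations from the person evaluated can make incentives cheaper (Abreu et al., 1991; Fuchs, 2007). In an evolving population, however, nobody can commit to a prize or pay the evaluators. Giving, discriminating and rewarding discrimination must all be in each individual's strict interest.

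Here, we (i) prove that one simple strategy meets all three requirements, given a small amount of information about whom others chose, (ii) show that its benefit-to-cost threshold cannot be improved with the same observations, in the limit of long games and scarce information of that kind, and (iii) show that this threshold can be lower than any attainable under public assessment with the same error rates. To our knowledge, no previous work establishes strict evolutionary stability under noisy private assessment for a population in which nobody ever refuses to help.

Section 2 describes the model. Section 3 states and proves the results, and Section 4 discusses their scope.

# 2 Materials and methods

## 2.1 Others-only public goods games with directed gifts

The population is infinite and well mixed. In each round $t=1,2,\dots$, a player meets $n=N-1$ co-players. They are drawn independently from the population, independently of her own past, and are presented to her in random order. Unless stated otherwise, $N\ge3$.

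All group members act simultaneously. Each selects a nonempty set of co-players and decides whether to pay $c>0$. If she pays, then with probability $1-e$ a benefit $b$ is *delivered* and shared equally among those selected. Otherwise nothing is delivered. We assume $0<e\le1/2$ and write

$$B=(1-e)b$$

for the expected benefit of a gift. By *full cooperation* we mean that everybody pays in every round.

A player makes a selection even if she does not pay; she may approach someone and give nothing. One member of her selected set, drawn uniformly, is called her *nominee*. Expected payoffs are the same as if the nominee received the whole gift. One of the $N-2$ players other than her and her nominee is then drawn as her *peer*. She is *seconded* if the peer has the same nominee.

## 2.2 Private assessment

A player's *record* states, for each of her last $K\ge1$ rounds, whether she delivered and whether she was seconded. Initially all entries are independent, with delivery probability $1-e$ and seconding probability $1/2$.

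Records are not public. Before acting, a player may *look* at her co-players, at a complexity cost $d\ge0$. She then obtains a *view* $(s,\sigma)$ of each of them.

(i) The *score* $s\in\{0,\dots,K\}$ is the number of his last $K$ rounds in which he appears to have delivered. Each round is misperceived independently with probability $\varepsilon\in(0,1/2)$. Counts of past actions are also used by Berger (2011) and Heller and Mohlin (2018). For $K=1$, the score is a private Good or Bad image.

(ii) The *note* $\sigma$ is absent, written $\sigma=0$, with probability $1-\eta$. With probability $\eta$, it is $+$ if he was seconded $K$ rounds ago and $-$ if he was not.

Given the records, all views are independent. There is no gossip, public signal or shared moral verdict. After the round, a player may observe the selections and deliveries in her own group.

A round without payment appears helpful with probability $\varepsilon$. A round with payment appears helpful with probability

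$$p=(1-e)(1-\varepsilon)+e\varepsilon .$$

Our assumptions give $p\ge1/2>\varepsilon$.

## 2.3 Strategies and evolutionary stability

A strategy is any rule, possibly random, that determines looking, paying and selecting from the player's entire history and current views. This includes every assessment rule based on these data and every form of pay-it-forward behavior. Two strategies receive names.

*Unconditional defectors* (Y) never look, never pay, and select everyone.

*Redirecting reciprocators* (R) always look and always pay. They rank co-players by score, break ties by notes in the order $+,0,-$, and select all those of top rank. Thus R rewards reputation when co-players look different and broadcasts its gift when they look alike.

The payoff $F_W$ of a strategy W is its expected total payoff when round $t$ has weight $w^{t-1}$. Here $w\in(0,1)$ is the continuation probability.

A player *departs* from R in a round if she does not look, does not pay, or selects someone who is not of top rank. A strategy that never departs differs from R only in how it divides gifts among co-players who look identical, and we identify it with R.

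We call R *strictly stable* if there are $y_0,\gamma>0$ such that, in every population in which R has frequency at least $1-y_0$, every strategy W satisfies

$$F_R-F_W\ \ge\ \gamma\sum_{t\ge1}w^{t-1}\Pr(\text{W departs in round }t). \tag{1}$$

The rest of the population may be any mixture of strategies.

For $0<\eta<1$, every view and every pattern of co-players' selections and deliveries has positive probability among R-players. Hence the right side of Eq. (1) is positive for every $W\ne R$, and there are no neutral mutants. Strict stability therefore implies evolutionary stability with a uniform invasion barrier. It also implies asymptotic stability under the replicator dynamics for any finite set of competitors.

# 3 Results

## 3.1 Expected payoffs and the threshold

Let $T_1,\dots,T_n$ be independent $\mathrm{Bin}(K,p)$ variables, with mass function $\phi$ and distribution function $\Phi$. These are the scores of co-players who always pay. The likelihood ratio of the score $s$, for a player who never pays relative to one who always pays, is

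$$\Lambda(s)=\left(\frac{\varepsilon}{p}\right)^{s}\left(\frac{1-\varepsilon}{1-p}\right)^{K-s}.$$

It decreases strictly with $s$. Define

$$\theta=1-\mathbb E\min_{k\le n}\Lambda(T_k)=1-\sum_{s=0}^K\Lambda(s)\,[\Phi(s)^n-\Phi(s-1)^n]. \tag{2}$$

Consider a population of R without notes. Breaking ties at random amounts to adding an independent uniform variable $U\in(0,1)$ to each score. Let $H$ and $h$ be the distribution function and density of $T_1+U$. A donor who sees the focal player with score $s$ nominates her with probability $\nu(s)/n$, where

$$\nu(s)=n\int_0^1H(s+u)^{n-1}du=\frac{\Phi(s)^n-\Phi(s-1)^n}{\phi(s)}. \tag{3}$$

There are $n$ donors. A player who paid in $i$ predetermined rounds of the last $K$ therefore receives $Br_i$ on average, where

$$r_i=\mathbb E\,\nu\big(\mathrm{Bin}(i,p)+\mathrm{Bin}(K-i,\varepsilon)\big).$$

Here and below, binomial terms in a sum are independent. Equations (2) and (3) give $r_K=1$ and $r_0=1-\theta$. Consequently,

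$$\theta_w:=\sum_{i=0}^{K-1}w^{i+1}(r_{i+1}-r_i)\ \longrightarrow\ \theta\qquad(w\to1). \tag{4}$$

**Proposition 1.** *The threshold $\theta$ is zero for $N=2$, increases strictly with $N$, and tends to $1-(\varepsilon/p)^K$ as $N\to\infty$. For every $N\ge3$,*

$$1-\theta\le\left(\sqrt{p\varepsilon}+\sqrt{(1-p)(1-\varepsilon)}\right)^{2K},$$

*so $\theta\to1$ exponentially fast as $K\to\infty$.*

*Proof.* The variable $\Lambda(T_1)$ is nonconstant, has mean one, and has least value $(\varepsilon/p)^K$. This gives the statements about $N$. For the bound, use $\min_k\Lambda(T_k)\le\sqrt{\Lambda(T_1)\Lambda(T_2)}$ and independence. The base of the exponential is less than one by the Cauchy–Schwarz inequality, since $p\neq\varepsilon$. ■

For binary images ($K=1$), Eq. (2) becomes

$$\theta=\left(1-\frac{\varepsilon}{p}\right)\left[1-(1-p)^{N-2}\right].$$

## 3.2 The incentive to give

Competition for gifts could fail in two ways. A player with a poor record might give up, and a player with an unusually good record might relax. The following lemma shows that the incentive is always weakest after the worst possible past. Write $\Delta\nu(s)=\nu(s+1)-\nu(s)$.

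**Lemma.** *Let $N\ge3$ and $i+j+l=K-1$, with $i,j,l\ge0$. Put*

$$S_1=\mathrm{Bin}(i,p)+\mathrm{Bin}(j,1-\varepsilon)+\mathrm{Bin}(l,\varepsilon),\qquad S_0=\mathrm{Bin}(i,p)+\mathrm{Bin}(j+l,\varepsilon).$$

*Then $\mathbb E\,\Delta\nu(S_1)\ge\mathbb E\,\Delta\nu(S_0)$.*

*Proof.* We first reduce to $n=2$. The maximum of $n-1$ independent copies of $T_1+U$ has density $(n-1)H^{n-2}h$. Hence, for $m=0,1$,

$$\mathbb E\,\Delta\nu(S_m)=n(n-1)\int H(v)^{n-2}h(v)g_m(v)\,dv,$$

where $g_m(v)=\Pr(v-1\le S_m+U<v)$. The function $g_m$ interpolates linearly between the values $g_m(s+1)=\Pr(S_m=s)$.

Sums of independent Bernoulli variables have log-concave mass functions, and adding an independent log-concave variable preserves the likelihood-ratio order (Shaked and Shanthikumar, 2007, Section 1.C). Thus $\Pr(S_1=s)/\Pr(S_0=s)$ is nondecreasing. There is therefore a point $v^*$ such that $g_1-g_0\le0$ to its left and $g_1-g_0\ge0$ to its right. Since $H$ is nondecreasing,

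$$\int H^{n-2}h\,(g_1-g_0)\ \ge\ H(v^*)^{n-2}\int h\,(g_1-g_0).$$

It remains to treat $n=2$.

In that case $\Delta\nu(s)=\phi(s)+\phi(s+1)$, so

$$\mathbb E\,\Delta\nu(S_m)=\Pr\big(|T_1-S_m-\tfrac12|=\tfrac12\big).$$

Let $A$ be the difference of two independent $\mathrm{Bin}(i,p)$ variables. Independently, let

$$\xi=\mathrm{Bin}(j+l+1,p)+\mathrm{Bin}(l,1-\varepsilon)-\tfrac{j+2l+1}{2},\qquad \zeta=\mathrm{Bin}(j,1-\varepsilon)-\tfrac j2 .$$

Then $T_1-S_1-\frac12$ has the law of $A+\xi-\zeta$, and $T_1-S_0-\frac12$ has the law of $A+\xi+\zeta$. Since $A$ is symmetric and log-concave, the function $\psi(u)=\Pr(|A+u|=\frac12)$ on $\mathbb Z+\frac12$ is even and nonincreasing in $|u|$.

Each of $\xi$ and $\zeta$ is a sum of independent variables with values $\pm\frac12$, each positive with probability at least $1/2$. Such a variable is a mixture of a fair choice of sign and the constant $+\frac12$. Conditional on which terms are fair, the sum is a centered fair binomial variable plus a nonnegative constant. It follows that

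$$\alpha_u:=\Pr(\xi=u)-\Pr(\xi=-u)\ge0,\qquad \beta_v:=\Pr(\zeta=v)-\Pr(\zeta=-v)\ge0$$

for all $u,v>0$. Grouping terms by absolute value now gives

$$\mathbb E\,\psi(\xi-\zeta)-\mathbb E\,\psi(\xi+\zeta)=\sum_{u,v>0}\alpha_u\beta_v\,[\psi(u-v)-\psi(u+v)]\ge0 .$$

This is the required inequality. ■

## 3.3 Stability against all strategies

**Theorem 1.** *Let $N\ge3$, $K\ge1$, $0<\varepsilon<1/2$, $0<e\le1/2$, and $c/B<\theta_w$. There is $\eta_0>0$ with the following property. For each $\eta\in(0,\eta_0)$ there is $d_0>0$ such that R is strictly stable for all $d\in[0,d_0]$.*

*Proof.* Fix any population with mutant frequency $y\le1/2$, and assume $\eta\le1/(2n)$. A focal player's past affects her future treatment only through her record. Consider such a player in round $t$, with an arbitrary record, who will follow R from round $t+1$ on. Payoffs are discounted to round $t$.

The positive constants $\gamma_1,\gamma_2,\gamma_3$ and the $O(\cdot)$ terms below depend only on $N,K,\varepsilon,e,b,c,w$. We repeatedly use the fact that every score has probability at least $\varepsilon^K$, whatever the record.

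*Step 1: Being seconded is valuable.* Compare two copies of the focal player that differ only in whether she is seconded in round $t$. Give them the same future co-players and random draws.

They are treated identically until round $t+K$. In that round, a resident donor who receives a note about her is never less likely to nominate the seconded copy. If he sees all $n-1$ rivals with her score and without notes, he nominates the seconded copy and not the other. This event has probability at least $(\varepsilon^K/2)^{n-1}$. Allowing mutant donors to do anything, the gain in round $t+K$ is at least

$$w^KBn\eta\,\big[(1-y)(\varepsilon^K/2)^{n-1}-y\big].$$

The copies may also differ in whether they are seconded in round $t+K$, and so on. A difference in round $t+jK$ requires a note about her in each of the rounds $t+K,\dots,t+jK$. This has probability at most $(n\eta)^j$, and receipts in a round are at most $nb$. The later effects therefore total $O(\eta^2)$.

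For small $\eta$ and $y$, the value of being seconded thus lies between $\gamma_1\eta$ and $O(\eta)$.

*Step 2: Paying is worthwhile.* Hold fixed whether she is seconded in round $t$, an event that does not depend on her payment.

In any round, a given donor and his $n-1$ other co-players are all residents, and he has no notes, with probability at least $1-n(y+\eta)$. Her expected receipts are therefore $B\,\mathbb E\nu(S)+O(y+\eta)$, where $S$ is her score.

In round $t+1+i$, for $0\le i<K$, her score covers round $t$, a further $i$ rounds in which she pays, and $K-1-i$ earlier rounds. Suppose that she delivered in $j$ of those earlier rounds. Paying in round $t$ raises the probability that this round appears helpful from $\varepsilon$ to $p$. Up to $O(y+\eta)$, it raises her receipts in round $t+1+i$ by

$$B(p-\varepsilon)\,\mathbb E\Delta\nu(S_1)\ \ge\ B(p-\varepsilon)\,\mathbb E\Delta\nu(S_0)=B(r_{i+1}-r_i),$$

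where the inequality is the Lemma.

After round $t+K$, her payment matters only through whether she was seconded in rounds $t+1,\dots,t+K$. By the coupling in Step 1, these effects total $O(\eta)$. The net gain from paying is therefore at least

$$B\theta_w-c-O(y+\eta)\ \ge\ \gamma_2$$

for small $\eta$ and $y$.

*Step 3: A higher-ranked nominee is more likely to be seconded.* We need two facts about residents' records.

First, a resident's last $K$ deliveries are independent of each other and of whether he was seconded $K$ rounds ago. Indeed, he always pays, and the nominees of that round were determined before any of these deliveries occurred.

Second, his probability $m_t$ of having been seconded in that round lies in $[m_0,1-m_0]$, where $m_0=2^{-n}\varepsilon^{nK}$. This is immediate for initial records. In later rounds, all his co-players were residents with probability at least $2^{-n}$, and a resident peer nominates any specified co-player with probability at least $\varepsilon^{nK}$.

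Condition on the focal player's record and views, and for now on all her co-players being residents. A peer's views of different group members are then independent. If she sees a co-player as $(s,\sigma)$, a peer sees him with score

$$\mathrm{Bin}(s,q_1)+\mathrm{Bin}(K-s,q_0).$$

Here $q_1$ and $q_0$ are the probabilities that a round appears helpful to the peer, given that it did or did not appear helpful to her. The covariance of the two perceptions gives

$$\rho:=q_1-q_0=\frac{e(1-e)(1-2\varepsilon)^2}{p(1-p)}>0. \tag{5}$$

Independently of the score, the peer receives a note with probability $\eta$. That note is $+$ with probability $0$, $m_t$ or $1$, according as $\sigma$ is $-$, $0$ or $+$.

Let $a_j$ be her probability of being seconded if she nominates $j$. Suppose that she ranks $j$ strictly above $j'$. Let $V_j$ and $V_{j'}$ denote a peer's views of them, each completed by an independent uniform tie-breaker. Let $M$ be the best of his views of the other $N-2$ group members, who include the focal player.

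If $V_j$ stochastically dominates $V_{j'}$, then

$$(N-2)(a_j-a_{j'})\ \ge\ \Pr(V_j>M)-\Pr(V_{j'}>M). \tag{6}$$

To see this, consider first a peer other than $j$ and $j'$. He would nominate them equally often if both views had the law of $V_{j'}$. Improving the view of $j$ can only help $j$ and harm $j'$. The two remaining terms, in which $j'$ is the peer for $j$ and $j$ is the peer for $j'$, form the right side of Eq. (6).

There are two cases.

(i) She gives $j$ and $j'$ the same score, and $j$ has the better note. Couple the peer's views so that their scores agree and $V_j\ge V_{j'}$. With probability at least $\eta m_0$, their notes are $+$ and $-$, respectively. If the other $N-2$ members are then seen with that same score and no note, we have $V_{j'}<M<V_j$. Thus

$$a_j-a_{j'}\ge\frac{\eta m_0(\varepsilon^K/2)^{N-2}}{N-2}.$$

(ii) She gives $j$ the higher score. Suppose first that the peer ignores notes. By Eq. (5), his two scores can be coupled so that the score of $j$ is never lower, and is strictly higher with probability at least $\rho$. With conditional probability at least $\varepsilon^{K(N-2)}/2$, the other members all have the score of $j'$ and one of them wins the tie-break against $j'$. Restoring the notes changes each of $a_j$ and $a_{j'}$ by at most $n\eta$. Thus

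$$a_j-a_{j'}\ge\frac{\rho\,\varepsilon^{K(N-2)}}{2(N-2)}-2n\eta .$$

For small $\eta$, both bounds are at least $2\gamma_3\eta$. Choose $\eta_0$ to meet this requirement and those of Steps 1 and 2, and fix $\eta\in(0,\eta_0)$.

Finally, we remove the conditioning on resident co-players. Every view of a resident has probability at least $\varepsilon^K\eta m_0$. Given any views, the probability that some co-player is a mutant is therefore at most $2ny/(\varepsilon^K\eta m_0)$. For $y\le y_0$, with $y_0$ small enough, we obtain $a_j-a_{j'}\ge\gamma_3\eta$. Co-players with identical views have equal values of $a_j$, by symmetry.

*Step 4: Every departure is costly.* Suppose that the focal player looks. By Step 2, not paying loses at least $\gamma_2$, whatever her selection. By Steps 1 and 3, a nominee who is not of top rank loses at least $\gamma_1\gamma_3\eta^2$. Including such a co-player in her selection therefore loses at least $\gamma_1\gamma_3\eta^2/n$.

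If she does not look, imagine that her views are drawn anyway. With probability at least $\varepsilon^{2K}$, her nominee has score $0$ and another co-player has score $K$. She thus loses at least $\gamma_1\gamma_3\eta^2\varepsilon^{2K}-d$. Set $d_0=\gamma_1\gamma_3\eta^2\varepsilon^{2K}/2$. Every departure then loses at least some $\gamma>0$, uniformly over rounds, records and populations with $y\le y_0$.

For any strategy W, let $W_t$ follow W for $t$ rounds and R thereafter. We have shown that

$$F_{W_{t-1}}-F_{W_t}\ge\gamma w^{t-1}\Pr(\text{W departs in round }t).$$

Now $W_0=R$, and $F_{W_t}\to F_W$ because payoffs per round are bounded. Summing over $t$ gives Eq. (1). ■

Proposition 1 and Eq. (4) give the following consequence.

**Corollary.** *Let $N\ge3$, $0<\varepsilon<1/2$ and $0<e\le1/2$. Whenever giving is efficient, that is, $(1-e)b>c$, R is strictly stable if we choose, in this order, $K$ large enough, $w$ close enough to one, $\eta>0$ small enough, and $d$ small enough.*

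**Remark.** Both accidental failures and notes are needed for the stability of R. If $\eta=0$ and $d>0$, looking is a pure loss. If $e=0$, then $\rho=0$, so scores say nothing about a peer's views. For small $\eta>0$, Step 1 and the argument in case (i) then show that a donor does better by following notes even when they contradict scores.

## 3.4 Invasion of unconditional defectors

We next show that no other action rule, and no polymorphism, improves on the threshold.

**Theorem 2.** *Let $N\ge3$ and $c/B>\theta+n\eta$. For every $w\in(0,1)$ and $d\ge0$, and in every population in which everybody always pays, a Y-mutant earns more than the population average. For $N=2$, this holds for every $c>0$.*

*Proof.* The average payoff per round is at most $B-c$. For $N=2$, a Y-mutant receives $B$ in every round and pays nothing.

Let $N\ge3$. Fix a round, and let $J$ be the set of rounds in the mutant's current record in which she did not pay. Consider one of her donors, and condition on his own history and on his having no notes. Let $\pi_k$ be the probability that he nominates the co-player in position $k$, as a function of his perceptions. Then $\sum_k\pi_k=1$.

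For co-players who always pay, all perceived acts are independent and appear helpful with probability $p$. We take expectations under this law. Let $L_{k,\tau}$ equal $\varepsilon/p$ if round $\tau$ of co-player $k$ appears helpful, and $(1-\varepsilon)/(1-p)$ otherwise. Placing the mutant in position $k$ changes the law by the factor $\prod_{\tau\in J}L_{k,\tau}$.

Her position is uniform. Hence $n$ times her probability of being nominated is

$$\mathbb E\sum_{k}\pi_k\prod_{\tau\in J}L_{k,\tau}\ \ge\ \mathbb E\min_k\prod_{\tau\in J}L_{k,\tau}\ \ge\ \mathbb E\min_k\Lambda(T_k)=1-\theta .$$

The second inequality is Jensen's inequality: the minimum is concave, and the factors for rounds outside $J$ are independent with mean one.

A donor has no notes with probability at least $1-n\eta$. In every round, the mutant therefore earns at least $B(1-n\eta)(1-\theta)>B-c$. ■

Theorems 1 and 2 together identify

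$$\frac{(1-e)b}{c}>\frac1\theta \tag{7}$$

as the sharp condition for stable full cooperation in long games with rare notes and small complexity costs, apart from the case of equality.

## 3.5 Comparison with public assessment

Now suppose that assessment is *public* in the following sense. Each act produces a single signal, with the same error rate $\varepsilon$, and the actor sees this signal too. Her later treatment depends on her payments only through these signals. Otherwise the norm is unrestricted: it may use all past signals and any information about selections.

**Theorem 3.** *Under public assessment with $d=0$, full cooperation can be a Nash equilibrium only if*

$$c/B\le1-\varepsilon/p .$$

*This holds for every group size and every $w\in(0,1)$.*

*Proof.* Let $u$ be the essential infimum of a player's continuation payoff over all rounds and equilibrium histories. It is finite because payoffs per round are bounded.

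At an equilibrium history, let $r\ge0$ be her expected current receipts. Let $v_1$ and $v_0$ be her expected continuation payoffs after a helpful and an unhelpful signal. Both are at least $u$, and her equilibrium payoff is

$$v=r-c+w[pv_1+(1-p)v_0].$$

She could instead keep her selection, withhold payment, and then behave as if she had paid and produced the observed signal. If her strategy uses her own delivery outcome, she simulates it from its conditional law. This gives

$$v\ge r+w[\varepsilon v_1+(1-\varepsilon)v_0].$$

It follows that $w(v_1-v_0)\ge c/(p-\varepsilon)$, and hence $v\ge wu+\varepsilon c/(p-\varepsilon)$. Taking the infimum yields $(1-w)u\ge\varepsilon c/(p-\varepsilon)$.

The average equilibrium payoff is $(B-c)/(1-w)$, and it is at least $u$. Therefore $B-c\ge\varepsilon c/(p-\varepsilon)$, which is the claim. ■

By Proposition 1, the private threshold $\theta$ exceeds $1-\varepsilon/p$ for every $N\ge3$ once $K$ is large. It also does so for every $K\ge2$ once $N$ is large. In the example of Table 1, three players and two remembered rounds are enough.

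| | $K=1$ | $K=2$ | $K=3$ |
| --- | --- | --- | --- |
| $N=2$ | $\infty$ | $\infty$ | $\infty$ |
| $N=3$ | 1.852 | 1.366 | 1.199 |
| $N=5$ | 1.395 | 1.117 | 1.050 |
| $N\to\infty$ | 1.370 | 1.079 | 1.020 |

Table 1: The critical value $1/\theta$ of $(1-e)b/c$ under private assessment, for $\varepsilon=0.2$ and $e=0.1$. Under public assessment with these error rates, every norm needs at least $1.370$.

## 3.6 Establishment among unconditional defectors

Theorem 1 concerns a population in which R is already common. We finally ask how common R must be to displace Y. We set $\eta=d=0$; positive values change payoffs per round by $O(\eta+d)$.

**Proposition 2.** *Let $N\ge3$, $\eta=d=0$ and $c/B<\theta$. Consider a mixture of R, at frequency $z$, and Y. There is a unique $z^*\in(0,1)$ such that, in every round after the $K$th, R earns more than Y exactly when $z>z^*$. Moreover,*

$$\lim_{K\to\infty}z^*=1-\left(1-\frac cB\right)^{1/(N-2)} .$$

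*Proof.* Let $x_R/n$ and $x_Y/n$ be the probabilities that an R-donor nominates a given co-player of type R and Y, respectively. He has exactly one nominee, so $zx_R+(1-z)x_Y=1$. The payoff difference per round is therefore

$$Bz(x_R-x_Y)-c=B(1-x_Y)-c .$$

Replacing a Y-rival by an R-rival raises that rival's score stochastically. Hence $x_Y$ is a nonincreasing polynomial in $z$. It falls from $1$ at $z=0$ to $1-\theta$ at $z=1$, so it is strictly decreasing. This gives $z^*$.

As $K\to\infty$, an R-player outscores a Y-player with probability tending to one. A Y-player can then be nominated only if all $n-1$ rivals are Y-players, so $x_Y\to(1-z)^{N-2}$. Monotonicity gives the limit of $z^*$. ■

For large groups this limit is of order $1/N$. In the model of Sasaki et al. (2025), the stable frequency of reciprocators shrinks at that rate. Here, the frequency needed for them to take over does so.

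# 4 Discussion

Our results show a qualitative difference between pairs and triples. In a pair, a sanction must be a refusal, so a population that always gives cannot deter freeloading. With a third player, the sanction can be a transfer. Within our model, full cooperation can then be strictly stable at any perception error rate between zero and one half, whenever giving is efficient. There is no upper limit on $b/c$.

The separation of the two decisions also explains why little agreement is needed. Murase and Hilbe (2024) showed that stable cooperation in pairs requires sufficiently correlated opinions. A refusal puts the donor's own reputation at risk, so she needs considerable confidence that others share her view. A donor who gives in any case only chooses among equally expensive recipients. Any positive correlation, as in Eq. (5), can make that choice strict.

This suggests a different reading of the evolutionary shield proposed by Sasaki et al. (2025). The stability of R does depend on real variation in conduct, because such variation correlates private views. Accidental failures supply it, in line with the stabilizing role of involuntary defection found by Fishman (2003). A class of deliberate defectors is unnecessary.

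Private assessment has an advantage of its own. Under a public norm, a player learns when errors have damaged her reputation. To keep her giving, the norm must offer her a way back, and a freeloader can exploit that offer. Independent private errors average out across future donors and do not create this problem. Theorems 1 and 3 turn this idea, familiar from contract theory, into a strict separation between the two forms of assessment.

The results have clear limits. Strategies are unrestricted, but the information available to them is not. Donors perceive a count of recent acts rather than their order, and a note concerns the oldest round in the record, which makes it independent of a resident's score. Notes must be rare enough that conformity does not outweigh generosity. Selection for discrimination is correspondingly weak, and the invasion barrier $y_0$ and tolerable cost $d_0$ given by our proof are small and depend on $N$ and $K$. We therefore do not rule out a collapse when complexity costs grow with group size. The stability proved here is also local, since rare R-players cannot invade defectors.

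The model gives predictions that can be tested in giving experiments. Offering donors two possible recipients instead of one should replace refusals with redirection. Adding further recipients should lower the benefit needed to sustain giving. Showing players their own noisy ratings may raise it. On the theoretical side, the main open question is whether condition (7) survives when donors have abundant information about whom others have helped.
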